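\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}{Remark}

\newcommand\diag{\operatorname{diag}}
\newcommand\tr{\operatorname{tr}}
\newcommand\Cov{\operatorname{Cov}}
\newcommand\eCov{\operatorname{eCov}}
\newcommand\sCov{\operatorname{sCov}}
\newcommand\one{\mathbf 1}
\newcommand\av[1]{\langle #1\rangle}

\begin{document}

\title{Identifiability of Covarion Models from Three or Four Taxa}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a covarion model a site moves among $c$ hidden classes while it undergoes substitutions among $\kappa$ observable states. Allman and Rhodes proved that the numerical parameters are generically identifiable on a known binary tree with at least seven leaves, if $c\le\kappa$ for two variants of the model and if $c<\kappa$ for the most general one. We show that, for $\kappa\ge3$ and $c\le\kappa$, four leaves suffice for all three variants, and that the tree need not be known. For the general variant with $c=\kappa$, three leaves do not suffice. For the scaled variant, four leaves identify up to $2\kappa-3$ classes, and three leaves, the fewest possible, identify up to $2\kappa-5$. The proofs rest on a criterion, valid for any number of classes, by which local identifiability yields global identifiability at the cost of at most one more taxon.
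\end{abstract}

\begin{IEEEkeywords}
phylogenetics, covarion models, Markov-modulated processes, generic identifiability
\end{IEEEkeywords}

\section{Introduction}

A phylogenetic model is \emph{identifiable} if the distribution it assigns to site patterns determines the tree and the numerical parameters. Without this property no amount of sequence data guarantees a correct inference. For models with hidden variables the answer depends on how many taxa are sampled, and it is natural to ask for the smallest number that works. Triples of taxa suffice for the general Markov model \cite{Chang} and, generically, for GTR+$\Gamma$ \cite{AAR}.

Covarion models allow the substitution process at a site to change over time, through switches between unobserved classes. The two-class model of Tuffley and Steel \cite{TS} has been extended in several ways \cite{Galt,GG,Whelan,Baele}. Allman and Rhodes \cite{AR09} organized the reversible versions into three nested families, the scaled, equal stationary distribution, and general covarion models,
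$$\sCov(c,\kappa)\subset\eCov(c,\kappa)\subset\Cov(c,\kappa),$$
with $c$ classes and $\kappa$ observable states. Each family has measure zero in the next, so a generic statement must be proved for each.

Two earlier results are closest to this work. By \cite{AR06}, the tree topology is generically identifiable when $c<\kappa$. By \cite{AR09}, the numerical parameters are generically identifiable on a known binary tree with at least seven leaves, or on one particular six-leaf tree, when $c\le\kappa$ for $\sCov$ and $\eCov$ and when $c<\kappa$ for $\Cov$. The latter proof applies Kruskal's theorem on three-way arrays \cite{Kruskal} at both ends of an edge, which is why it needs so many leaves. Kruskal's theorem has since been used for many latent structure models \cite{AMR} and for phylogenetic mixtures \cite{RS,YAR,KS}, in which a site never changes class. We know of no published improvement on \cite{AR09} for covarion models.

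\smallskip

Here the number of taxa is reduced from seven to four for all three families, and to three for the scaled model over a range of $c$. Both numbers are optimal in the sense of Remark \ref{rem:sharp}. We also settle the case $c=\kappa$, which was left open in \cite{AR06,AR09} both for the tree and for the numerical parameters of $\Cov$. We assume $\kappa\ge3$ throughout. This covers nucleotides, amino acids and codons, but not the binary case $c=\kappa=2$ of \cite{AR09}.

We make no use of Kruskal's theorem. We exploit instead the fact that all edges share one rate matrix, which lets us pass from the rank of a Jacobian to global uniqueness. An implication of this kind is known for secant varieties \cite{CM}, where it is proved by different means.

Section \ref{sec:param} defines the models and Section \ref{sec:results} states the results and outlines the proofs, which occupy the remaining sections.

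\section{The Models and Their Parameters}\label{sec:param}

As in \cite{AR09}, an observable state $a\in[\kappa]$ is called a \emph{base}, and a \emph{state} is a pair $(i,a)$ of a class $i\in[c]$ and a base. A covarion process consists of a positive probability vector $\mu$ on the states and a rate matrix $R$ with $\diag(\mu)R$ symmetric. The rate between two states must be zero unless they share a class or a base. The rates within class $i$ define a $\kappa\times\kappa$ rate matrix $Q_i$.

\begin{enumerate}
\item The model $\Cov(c,\kappa)$ allows all such processes.
\item In $\eCov(c,\kappa)$ we have $\mu=\sigma\otimes\pi$ and $R=\diag(Q_1,\dots,Q_c)+S\otimes I_\kappa$. Each $Q_i$ is reversible with respect to $\pi$, and the $c\times c$ rate matrix $S$ is reversible with respect to $\sigma$.
\item In $\sCov(c,\kappa)$ we have in addition $Q_i=r_iQ$, where $\tr(\diag(\pi)Q)=-1$.
\end{enumerate}

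Given a binary tree $T$ with edge lengths $t_e$, the stationary process runs along $T$, and only the bases at the leaves are recorded. We write $P_T(\theta)$ for their distribution, where $\theta=(\mu,R,\{t_e\})$.

We let $R$ act on real functions of the state. Put $\av f=\sum_v\mu_vf(v)$, so that $R$ is self-adjoint for the inner product $\av{fg}$. Let $V$ be the space of functions of the base alone. It is spanned by the indicators $1_a$, and we put $\pi_a=\av{1_a}$. The distributions on two leaves at distance $d$, and on a three-leaf tree, or \emph{tripod}, are the following multilinear forms on $V$:
$$N(d)(f,g)=\av{f\cdot e^{dR}g},\qquad K(t_1,t_2,t_3)(f,g,h)=\av{e^{t_1R}f\cdot e^{t_2R}g\cdot e^{t_3R}h}.$$
Their derivatives at zero are
$$N_k(f,g)=\av{f\cdot R^kg},\qquad K_{ijk}(f,g,h)=\av{R^if\cdot R^jg\cdot R^kh}.$$
The trace of a bilinear form on $V$ is taken in the basis $\{1_a\}$. We fix the unit of time by $\tr N_1=-1$, that is, one base substitution per unit length. The normalization in \cite{AR09} differs from this by a rescaling that has no bearing on identifiability.

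The parameters with all permitted rates and all edge lengths positive form a connected real-analytic manifold, whose dimension depends on $T$ only through the number of leaves. The map $P_T$ extends analytically across the boundary, where some of these quantities vanish. \emph{Generic} means outside a set of measure zero. We often use the fact that a matrix of analytic functions attains its maximal rank on an open set of full measure. To bound this rank from below, any point of the extended domain may be used.

Two parameter choices are \emph{equivalent} if they have the same tree and differ by a permutation of the classes. A model is \emph{generically identifiable on $n$ taxa} if, for each binary $n$-leaf tree $T$ and generic $\theta$, the equality $P_T(\theta)=P_{T'}(\theta')$ implies that $(T',\theta')$ is equivalent to $(T,\theta)$. Here $T'$ is any binary tree, and $\theta'$ is any parameter of the model, boundary points included. The model is \emph{locally identifiable on $n$ taxa} if the differential of $P_T$ is generically injective for each such $T$.

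Generic identifiability on $n$ taxa implies the same for all larger numbers of taxa. Indeed, generic parameters induce generic parameters on each $n$-leaf subtree. These determine $R$ and all distances between leaves, and the distances determine the tree and its edge lengths \cite{SS}.

\section{Main Results and Outline of the Proofs}\label{sec:results}

\begin{thm}\label{thm:four}
Let $\kappa\ge3$ and $n\ge4$. The models $\Cov(c,\kappa)$ and $\eCov(c,\kappa)$ are generically identifiable on $n$ taxa for $c\le\kappa$. The model $\sCov(c,\kappa)$ is generically identifiable on $n$ taxa for $c\le2\kappa-3$, and so in particular for $c\le\kappa$.
\end{thm}

\smallskip

\begin{thm}\label{thm:three}
Let $\kappa\ge4$ and $n\ge3$. The model $\sCov(c,\kappa)$ is generically identifiable on $n$ taxa for $c\le2\kappa-5$.
\end{thm}

\smallskip

Thus for scaled models of DNA, three taxa identify three classes and four taxa identify five. For proteins the corresponding numbers of classes are 35 and 37. The next result places no bound on $c$.

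\smallskip

\begin{thm}\label{thm:local}
Let $\kappa\ge3$ and $n\ge4$. If one of the three models is locally identifiable on $n-1$ taxa, then it is generically identifiable on $n$ taxa.
\end{thm}

\smallskip

\begin{rem}\label{rem:sharp}
By the constant rank theorem, generic identifiability implies local identifiability. On three taxa $\Cov(c,\kappa)$ has $c\kappa(c+\kappa)/2+1$ parameters, which exceeds $\kappa^3$ when $c=\kappa$. Hence four is the exact number of taxa needed for $\Cov(\kappa,\kappa)$. A two-taxon distribution is a symmetric matrix with $\kappa(\kappa+1)/2-1$ degrees of freedom, and this is already the number of parameters when $c=1$. Hence three is the exact number in Theorem \ref{thm:three} whenever $c\ge2$. We do not decide whether three taxa suffice for $\eCov$, for $\Cov$ with $c<\kappa$, or for $\sCov$ with $2\kappa-5<c\le2\kappa-3$.
\end{rem}

\smallskip

The idea of the proofs is as follows. If generic identifiability fails for a locally identifiable model, then a second parameter choice with the same distribution moves analytically with the first. Slide the vertex that joins a cherry $\{x,y\}$ toward its two leaves. This changes neither the marginal distribution that omits $x$ nor the one that omits $y$. If these two marginals determine the rate matrix locally, then the second rate matrix cannot move. Two fixed rate matrices then agree on a whole family of trees, and comparing exponentials shows that they are the same.

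Section \ref{sec:eig} records the spectral facts needed, and Section \ref{sec:global} carries out this argument. The required ranks are computed in Section \ref{sec:cov} for $\Cov$ and $\eCov$, and in Section \ref{sec:scov} for $\sCov$. Section \ref{sec:three} proves Theorem \ref{thm:three} by a similar argument, in which an eigenvalue of $Q$ moves in place of a vertex.

\section{Spectra of generic covarion rate matrices}\label{sec:eig}

Let $V_0=\{f\in V:\av f=0\}$. For $\Cov$, let $H_0$ be the space of all functions of the state with mean zero. For $\eCov$ and $\sCov$, let $H_0=\mathbb R^c\otimes V_0$, the functions with mean zero in every class. In each case $H_0$ is $R$-invariant and contains $V_0$.

Let $u_1,\dots,u_\ell$ be an orthonormal basis of $H_0$ with $Ru_j=\beta_ju_j$, and define $z_j\in V^*$ by $z_j(f)=\av{u_jf}$. Then
\begin{equation}\label{eq:N}
N(d)=\pi\otimes\pi+\sum_{j=1}^\ell e^{\beta_jd}\,z_j\otimes z_j .
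\end{equation}
When all permitted rates are positive, every $\beta_j$ is negative, so $\tr N(d)$ has negative derivative for all real $d$. Call $R$ \emph{regular} if these rates are positive, the $\beta_j$ are linearly independent over $\mathbb Q$, and no $z_j$ is zero.

\smallskip

\begin{lem}\label{lem:regular}
In each of the three models, generic rate matrices are regular.
\end{lem}

\begin{IEEEproof}
For a non-zero integer vector $(n_j)$, the product of $\sum n_j\beta_j$ over all orderings of the eigenvalues is analytic in the parameters. When the $\beta_j$ are distinct, the condition on the $z_j$ says that $V_0,RV_0,R^2V_0,\dots$ span $H_0$, which is a maximal rank condition. So there are countably many conditions, and each need only be checked at one point.

The non-zero eigenvalues of a reversible rate matrix with positive rates can be perturbed freely while its eigenvectors are kept fixed. For $\sCov$ and $\eCov$, take $S=0$ and $Q_i=r_iQ$, so that the eigenvalues on $H_0$ are the products of the $r_i$ with the non-zero eigenvalues of $Q$. Choose these products $\mathbb Q$-independent. Each eigenvector is then supported on one class, and so is not orthogonal to $V$.

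For $\Cov$, choose a $\sigma$-reversible $c\times c$ rate matrix $\bar S$ with $\mathbb Q$-independent non-zero eigenvalues. Choose base distributions $\pi^i$ so that the function $i\mapsto\pi^i_1$ is $\sigma$-orthogonal to no eigenvector of $\bar S$. Choose $\pi^i$-reversible $Q_i$ whose $c(\kappa-1)$ non-zero eigenvalues are $\mathbb Q$-independent. Put $\mu_{(i,a)}=\sigma_i\pi^i_a$, and give the switch $(i,a)\to(j,a)$ the rate $\epsilon\bar S_{ij}/(\kappa\pi^i_a)$.

At $\epsilon=0$ the kernel of $R$ consists of the functions of the class, and the switching part of $R$ compresses to $\epsilon\bar S$ on this space. By first-order perturbation theory, the eigenvalues on $H_0$ are $\lambda+O(\epsilon)$ and $\epsilon\bar\lambda+O(\epsilon^2)$, where $\lambda$ and $\bar\lambda$ run over the non-zero eigenvalues of the $Q_i$ and of $\bar S$. The eigenvectors tend to the corresponding eigenvectors of these matrices, none of which is orthogonal to $V$. So for small $\epsilon>0$ no $z_j$ vanishes, and any given integer relation fails.
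\end{IEEEproof}

\section{From local to global identifiability}\label{sec:global}

Primes will mark objects belonging to a second parameter choice in the same model. We use the one-variable case of a theorem of Ax \cite[Corollary 1]{Ax}.

\smallskip

\begin{thm}[Ax]\label{thm:ax}
Let $y_1,\dots,y_k$ be analytic functions on an interval that are linearly independent over $\mathbb Q$ modulo constants. Then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.
\end{thm}

\smallskip

\begin{lem}\label{lem:pair}
Let $R,R'$ be regular. If $N(x)=N'(g(x))$ on an interval, with $g$ analytic, then $N=N'$.
\end{lem}

\begin{IEEEproof}
Suppose $g$ is not affine. Then the $2\ell$ functions $\beta_jx$ and $\beta_j'g(x)$ are $\mathbb Q$-independent modulo constants. By Theorem \ref{thm:ax}, the field generated by $x$, $g$ and the $2\ell$ exponentials has transcendence degree at least $2\ell+1$.

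On the other hand, the $z_j$ span a space of dimension $\kappa-1\ge2$, so the $z_j\otimes z_j$ span a space of dimension at least 2. By (\ref{eq:N}), the hypothesis therefore imposes two independent linear relations on the exponentials. The transcendence degree is then at most $2\ell$, a contradiction.

So $g(x)=\gamma x+\gamma_0$, and the identity extends to all real $x$. Since $\tr N'(\gamma_0)=\tr N(0)=1=\tr N'(0)$, we have $\gamma_0=0$. The normalization of time then gives $\gamma=1$.
\end{IEEEproof}

\smallskip

\begin{lem}\label{lem:slide}
Let $R,R'$ be regular with $N=N'$. Suppose that $K$ and $K'$ agree at $(t_1+s,t_2-s,t_3-s)$ for all $s$ in an interval. Then $(\mu,R)$ and $(\mu',R')$ differ by a permutation of the classes.
\end{lem}

\begin{IEEEproof}
By (\ref{eq:N}) we have $\pi=\pi'$, and we can order the eigenvectors and choose their signs so that $\beta_j=\beta_j'$ and $z_j=z_j'$. The isometry $\Phi:H_0\to H_0'$ with $\Phi u_j=u_j'$ then intertwines $R$ and $R'$ and fixes $V_0$ pointwise.

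Put $\eta_{jkl}=\av{u_ju_ku_l}-\av{u_j'u_k'u_l'}'$. On $V_0$ the hypothesis reads
$$\sum_{j,k,l}\eta_{jkl}\,e^{t_1\beta_j+t_2\beta_k+t_3\beta_l}\,e^{s(\beta_j-\beta_k-\beta_l)}\,z_j\otimes z_k\otimes z_l=0 .$$
If $j\notin\{k,l\}$, the exponent $\beta_j-\beta_k-\beta_l$ arises only from $(j,k,l)$ and $(j,l,k)$. Its coefficient is $\eta_{jkl}$ times a positive combination of $z_j\otimes z_k\otimes z_l$ and $z_j\otimes z_l\otimes z_k$, and such a combination is non-zero. As $\eta$ is symmetric, it follows that $\eta_{jkl}=0$ unless $j=k=l$. The remaining terms have distinct exponents, so $\eta=0$. Thus $\Phi$ preserves the form $\av{fgh}$.

For $\Cov$, extend $\Phi$ by $\Phi1=1$. It preserves $\av{fg}$ and $\av{fgh}$, so it is an automorphism of the algebra of functions on the states. It is therefore induced by a permutation of the states. This permutation carries $(\mu,R)$ to $(\mu',R')$, and it preserves bases because $\Phi$ fixes $V$. Two states with different bases lie in the same class exactly when the rate between them is positive. So the permutation acts on classes in the same way for every base.

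For $\eCov$ and $\sCov$, put $f_a=1_a-\pi_a\in V_0$. Then $\Phi$ commutes with the operator that multiplies by $f_a$ and projects orthogonally to $H_0$. This operator is $I_c\otimes(E_a-\pi_aI)$, where $E_ag=g(a)f_a$ for $g\in V_0$. Since $f_b(a)\ne0$ for all $a,b$, the products $E_aE_b$ span the endomorphisms of $V_0$. Hence $\Phi=O\otimes I$ for some $c\times c$ matrix $O$.

Some $\pi_a$ is less than $1/2$, and for this $a$ we have $\av{f_a^3}\ne0$. So $O$ carries the forms $\sum\sigma_ix_i^2$ and $\sum\sigma_ix_i^3$ to their primed versions. As before, $O$ is a permutation, and it carries $\sigma$ to $\sigma'$. Finally, the blocks of $R$ on $\mathbb R^c\otimes V_0$ are $S_{ij}I$ and $Q_i+S_{ii}I$, and these determine $S$ and the $Q_i$.
\end{IEEEproof}

\smallskip

\begin{lem}\label{lem:second}
Suppose a model is locally identifiable, but not generically identifiable, on $n$ taxa. For each tree $T$ let $G_T$ be a set of parameters of full measure. Then there are inequivalent $(T,\theta)$ and $(T',\theta')$, with $\theta\in G_T$ and $\theta'\in G_{T'}$, and an analytic map $\Psi$ defined near $\theta$, such that $\Psi(\theta)=\theta'$ and $P_{T'}\circ\Psi=P_T$.
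\end{lem}

\begin{IEEEproof}
Let $D$ be the dimension of the parameter spaces. Shrink each $G_T$ so that it avoids the boundary and $P_T$ is an immersion at each of its points. The parameters outside $G_{T'}$, boundary included, have an image of $D$-dimensional Hausdorff measure zero. Since $P_T$ is locally bi-Lipschitz where it is an immersion, the preimage of this image under $P_T$ is null.

So for some $T,T'$, a non-null set $B$ of points $\theta\in G_T$ have an inequivalent partner $\theta'\in G_{T'}$ with the same distribution. By countability, we may assume that the partners lie in one open set $U'$ which $P_{T'}$ embeds as an analytic submanifold $M$. Choose $\theta\in B$ all of whose neighborhoods meet $B$ in non-null sets.

Near $P_T(\theta)$, the manifold $M$ is the zero set of analytic functions. Their composites with $P_T$ vanish on a non-null set, hence identically near $\theta$. Take $\Psi=(P_{T'}|_{U'})^{-1}\circ P_T$.
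\end{IEEEproof}

\smallskip

For a leaf $x$, let $P_{-x}$ be the marginal distribution on the other leaves. Consider the following condition.

\begin{quote}
$(J_n)$\quad For every binary $n$-leaf tree and all distinct leaves $x,y$, there is an open set of parameters of full measure on which every tangent vector killed by the differentials of both $P_{-x}$ and $P_{-y}$ has $\delta\mu=0$ and $\delta R=0$.
\end{quote}

\begin{prop}\label{prop:J}
For $n\ge4$, condition $(J_n)$ implies generic identifiability on $n$ taxa.
\end{prop}

\begin{IEEEproof}
At a generic point, a tangent vector killed by the differential of $P_T$ has $\delta\mu=0$ and $\delta R=0$. As $\tr N$ has negative derivative, it also leaves all leaf distances stationary, and so it is zero. Thus the model is locally identifiable.

Suppose it is not generically identifiable. Apply Lemma \ref{lem:second}, with $G_T$ the set of parameters that have regular $R$ and lie in all the open sets of $(J_n)$. Let $\{x,y\}$ be a cherry of $T$. Obtain $\theta(s)$ from $\theta$ by subtracting $s$ from the lengths of the two pendant edges and adding $s$ to the length of the third edge at their common vertex.

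The marginals $P_{-x}$ and $P_{-y}$ are constant along $\theta(s)$, and hence along $\Psi(\theta(s))$. By $(J_n)$ for $T'$, the process $(\mu',R')$ of $\Psi(\theta(s))$ is constant for small $s$. The marginal on $\{x,y\}$ now gives $N(d_{xy}-2s)=N'(d'_{xy}(s))$, so $N=N'$ by Lemma \ref{lem:pair}.

Since $\tr N$ is injective, $\theta(s)$ and $\Psi(\theta(s))$ have the same leaf distances. They therefore have the same tree and the same edge lengths. Lemma \ref{lem:slide}, applied to the marginal on $x$, $y$ and any third leaf, shows that $\theta$ and $\theta'$ are equivalent. This is a contradiction.
\end{IEEEproof}

\smallskip

Local identifiability on $n-1$ taxa implies $(J_n)$, using $P_{-x}$ alone. This proves Theorem \ref{thm:local}.

\section{A rank computation for $\Cov$ and $\eCov$}\label{sec:cov}

We now establish $(J_4)$ for $\Cov$ and $\eCov$ when $2\le c\le\kappa$. By Remark \ref{rem:sharp}, both marginals are needed. The first step is to let the edges shrink.

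Let $\xi=(\delta\mu,\delta R)$ be a tangent vector with $\delta\av1=0$ and $\delta\tr N_1=0$. We write $\delta$ for differentiation along $\xi$ with edge lengths held fixed. Define trilinear forms on $V$ by
$$\Delta=K_{100}-K_{010}-K_{001},\qquad \Lambda=2K_{101}-4K_{011}-2K_{002}.$$
Explicitly,
$$\Delta(1_a,f,g)=\sum_{b\ne a}N_1(1_a,1_b)\,(f(b)-f(a))\,(g(b)-g(a)).$$
Consider the following equations in $\xi$ and scalars $\phi_2,\dots,\phi_5$:
\begin{gather}
\delta\pi=0,\qquad \delta N_1=0,\label{eq:a}\\
\delta K_{011}=\phi_2\Delta,\label{eq:b}\\
\delta K_{012}=3\phi_3\Delta+\phi_2\Lambda,\label{eq:c}\\
\delta N_4+12\phi_2N_3+24\phi_3N_2+24\phi_4N_1=0,\label{eq:d}\\
\delta N_5+20\phi_2N_4+60\phi_3N_3+120\phi_4N_2+120\phi_5N_1=0.\label{eq:e}
\end{gather}
Taking the first argument in (\ref{eq:b}) to be 1 gives $\delta N_2=-2\phi_2N_1$.

\smallskip

\begin{lem}\label{lem:short}
If (\ref{eq:a})--(\ref{eq:e}) force $\xi=0$ at some process of the model with positive rates, then $(J_4)$ holds.
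\end{lem}

\begin{IEEEproof}
Take the tree $12|34$, with pendant lengths $t_1,\dots,t_4$ and internal length $t_5$. By symmetry we need only treat the cherry $\{x,y\}=\{3,4\}$ and the pair $\{2,4\}$. Evaluate at
$$(t_1,\dots,t_5)=(0,s,u,u',0)\quad\text{and}\quad(t_1,\dots,t_5)=(0,u,0,u',s),$$
respectively. In both cases the two marginals are the tripods $K(0,s,u)$ and $K(0,s,u')$, up to the order of their leaves.

Suppose a tangent vector $(\xi,\delta t)$ leaves both marginals stationary. With a dot denoting the derivative in $d$, put
$$\phi(d)=-\frac{\tr\delta N(d)}{\tr\dot N(d)}=\phi_2d^2+\phi_3d^3+\cdots,\qquad A(d)=\delta N(d)+\phi(d)\dot N(d).$$
If two leaves of one of the tripods are at distance $d$, then $d$ varies at rate $\phi(d)$, and $A(d)=0$. Also $A(0)=\diag(\delta\pi)=0$. So $A$ vanishes at $0,s,u,u',s+u,s+u'$.

The edge lengths of the tripod $(0,s,u)$ accordingly vary at rates $-\chi$, $\phi(s)+\chi$ and $\phi(u)+\chi$, where
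$$\chi=\tfrac12\big(\phi(s+u)-\phi(s)-\phi(u)\big)=\phi_2su+\tfrac32\phi_3(s^2u+su^2)+\cdots.$$
The total variation of this tripod is thus
$$B(s,u)=\big(\delta K+\chi\,(-\partial_1+\partial_2+\partial_3)K+\phi(s)\,\partial_2K+\phi(u)\,\partial_3K\big)(0,s,u).$$
When one argument of $B$ is zero, $B$ reduces to $A$ at the other argument. Hence $B$ vanishes on the grid $\{0,s\}\times\{0,u,u'\}$.

Both $A$ and $B$ are analytic in their arguments and linear in $\xi$. Take $(s,u,u')=\epsilon(1,2,4)$, and suppose that a unit vector $\xi$ as above exists for a sequence $\epsilon\to0$. Divided differences converge to Taylor coefficients. So for a limiting unit vector, the coefficients of $A$ of order at most 5 vanish, as do the coefficients of $su$ and $su^2$ in $B$. The coefficients of $A$ of orders 0, 1, 4 and 5 give (\ref{eq:a}), (\ref{eq:d}) and (\ref{eq:e}). The two coefficients of $B$ give (\ref{eq:b}) and (\ref{eq:c}). This contradicts the hypothesis.

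So for small $\epsilon$ we have $\xi=0$, and all leaf distances other than $d_{xy}$ are stationary. For the pair $\{2,4\}$ this forces $\delta t=0$. For the cherry it forces $\delta t$ to be a multiple of the sliding motion, which lies in the kernel at every parameter. In both cases the differential of $(P_{-x},P_{-y})$ has the largest rank possible. It therefore has this rank, and this kernel, on an open set of full measure.
\end{IEEEproof}

\smallskip

We check the hypothesis at a point of $\eCov$ with uniform $\mu$, for all tangent vectors to $\Cov$. This treats both models at once.

\smallskip

\begin{lem}\label{lem:rigid}
Let $2\le c\le\kappa$. For uniform $\mu$ and generic symmetric rate matrices $Q_1,\dots,Q_c,S$, the only tangent vector $\xi$ to $\Cov(c,\kappa)$ satisfying (\ref{eq:a})--(\ref{eq:e}) is zero.
\end{lem}

\begin{IEEEproof}
Rescaling $\mu$ or $R$ is harmless, so we take $\mu\equiv1$ and leave $R$ unnormalized. For any process, put $L=\diag(\mu)^{1/2}R\diag(\mu)^{-1/2}$ and $\tilde f=\mu^{1/2}f$. Split vectors into blocks in $\mathbb R^c$, one for each base. Then $L$ is symmetric, and its blocks $L_{ab}$ with $a\ne b$ are diagonal.

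For $f\in V$, let $o_a$, $q_a(f)$ and $p_a(f)$ be the $a$th blocks of $\tilde1$, $L\tilde f$ and $L^2\tilde f$. Then
\begin{gather*}
\pi_a=|o_a|^2,\qquad N_1(1_a,f)=o_a\cdot q_a(f),\qquad N_2(1_a,f)=o_a\cdot p_a(f),\\
K_{011}(1_a,f,g)=q_a(f)\cdot q_a(g),\qquad K_{012}(1_a,f,g)=q_a(f)\cdot p_a(g),\qquad N_4(f,f)=\textstyle\sum_a|p_a(f)|^2 .
\end{gather*}
At our point $o_a=\one$, and
$$q_a(f)=\big((Q_if)(a)\big)_i,\qquad p_a(f)=Sq_a(f)+\big((Q_i^2f)(a)\big)_i .$$
For $a\ne b$ put $q_{ab}=q_a(1_b)=q_{ba}$, the vector of rates from $a$ to $b$ in the $c$ classes.

We shall impose finitely many maximal rank conditions on matrices whose entries are rational in the $q_{ab}$ and $S$. Each may be checked at its own point, where the rates need not be positive. Most will be checked at
\begin{equation}\label{eq:star}
q_{ab}=e_a+e_b+w_{ab}\one ,
\end{equation}
where the $w_{ab}=w_{ba}$ are scalars, the $e_a$ are the standard basis vectors of $\mathbb R^c$, and $e_a=0$ for $a>c$.

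The first condition is that, for each $a$, the vectors $\one$ and $q_{ab}$ ($b\ne a$) span $\mathbb R^c$. This holds at (\ref{eq:star}) for $c=\kappa$, since $\sum_{b\ne a}(e_a+e_b)=\one+(\kappa-2)e_a$. It follows by projection for $c<\kappa$.

\smallskip

\emph{Step 1: $\phi_2=\phi_3=0$.} Suppose first that $c<\kappa$, and fix $a$. There are a non-constant $f\in V$ and a scalar $\gamma$ such that $z=q_a(f)-\gamma o_a$ vanishes at our point. By (\ref{eq:a}) and (\ref{eq:b}),
$$0=\delta|z|^2=\phi_2\Delta(1_a,f,f).$$
As $\Delta(1_a,f,f)>0$, we get $\phi_2=0$. The inner products of $z$ with $o_a$ and with all $q_a(g)$ are then stationary, so $\delta z=0$. Hence $0=\delta(z\cdot p_a(f))=3\phi_3\Delta(1_a,f,f)$, and $\phi_3=0$.

Now let $c=\kappa$. For $f\in V$, write $p_a(f)=\gamma_a\one+q_a(f^a)$ at our point, where $f^a\in V$ is unique modulo constants. The squared norm of $p_a(f)-\gamma_ao_a-q_a(f^a)$ is stationary, so
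$$\delta|p_a(f)|^2=2\gamma_a\,\delta N_2(1_a,f)+2\,\delta K_{012}(1_a,f^a,f)-\delta K_{011}(1_a,f^a,f^a).$$
Sum over $a$ and substitute (\ref{eq:b}) and (\ref{eq:c}). Equation (\ref{eq:d}) becomes
$$\phi_2Y_2+\phi_3Y_3+24\phi_4N_1=0$$
for certain quadratic forms $Y_2,Y_3$ on $V$.

The quantities $\gamma_a$, $f^a$ and $N_3$ are affine in $S$, while $\Delta$, $\Lambda$, $N_1$ and $N_2$ do not involve $S$. So $Y_2$ and $Y_3$ have degrees 2 and 1 in $S$, with leading parts $-W$ and $6U$, where
$$W(f)=\sum_a\Delta(1_a,\hat f^a,\hat f^a),\qquad U(f)=\sum_a\Delta(1_a,\hat f^a,f),\qquad q_a(\hat f^a)\equiv Sq_a(f)\pmod{\one}.$$
If $N_1,U,W$ are linearly independent at one point, then $N_1,Y_3,Y_2$ are independent after $S$ is replaced by a large multiple, and hence generically.

Take (\ref{eq:star}), with $w$ chosen so that $N_1(1_1,1_2)=1$ and $N_1(1_a,1_b)=0$ for all other pairs $\{a,b\}$ of distinct bases. Take $S=-(e_1-e_3)(e_1-e_3)^T$. With $\psi(f)=f(1)-f(2)$ and $\psi_a(f)=\psi(\hat f^a)$, we have
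$$N_1=-\psi^2,\qquad U=\psi\,(\psi_1+\psi_2),\qquad W=\psi_1^2+\psi_2^2 .$$
Now $Sq_{13}=0$ and $Sq_{23}=e_1-e_3\equiv q_{21}-q_{23}$. So at $f=1_3$ we have $(\psi,\psi_1,\psi_2)=(0,0,1)$. Thus $W$ is not divisible by $\psi$, and $U$ is not a multiple of $\psi^2$. The three forms are independent, and so generically $\phi_2=\phi_3=\phi_4=0$.

\smallskip

\emph{Step 2: the vectors $o_a$ and $q_a(f)$ undergo a common rotation.} For each $a$, all inner products among the spanning vectors $o_a$ and $q_a(f)$ are now stationary. So there is a skew-symmetric matrix $\Omega_a$ with $\delta o_a=\Omega_a\one$ and $\delta q_a(f)=\Omega_aq_a(f)$.

For $a\ne b$ we have $q_a(1_b)=L_{ab}o_b$ and $q_b(1_a)=L_{ab}o_a$. Differentiate these and subtract. With $\circ$ denoting the entrywise product, this gives
\begin{equation}\label{eq:Z}
Zq_{ab}+q_{ab}\circ Z\one=0,\qquad\text{where } Z=\Omega_a-\Omega_b .
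\end{equation}
We claim that, generically, (\ref{eq:Z}) forces all the $\Omega_a$ to be equal. Equal matrices always solve it, so one example suffices.

For $a,b\le c$ take $q_{ab}=x+\lambda\one$, with $x=e_a+e_b$ and $\lambda>0$. Put $z=Z\one$. Then (\ref{eq:Z}) reads $Zx+2\lambda z+x\circ z=0$, and the inner product with $x$ gives $x\cdot z=0$. Define $\tilde Z=Z+\lambda(z\one^T-\one z^T)$, and define $\tilde\Omega_a$ from $\Omega_a$ in the same way. Since $\tilde Z\one=(1+c\lambda)z$, this substitution is injective, and we obtain
$$\tilde Zx+(1+c\lambda)^{-1}\,x\circ\tilde Z\one=0 .$$
As $\lambda\to\infty$, this system tends to $(\tilde\Omega_a-\tilde\Omega_b)(e_a+e_b)=0$.

In the limiting system, the $a$th coordinate shows that $\tilde\Omega_a$ and $\tilde\Omega_b$ have the same $(a,b)$ entry. So the matrix with columns $\tilde\Omega_ae_a$ is skew-symmetric. After subtracting it from every $\tilde\Omega_a$, we have $\tilde\Omega_ae_a=0$ and $\tilde\Omega_ae_b=\tilde\Omega_be_a$. The array $(\tilde\Omega_a)_{ib}$ is then symmetric in $a,b$ and skew-symmetric in $i,b$, and any such array is zero. So the limiting system forces equality, and for large $\lambda$ it follows that $\Omega_1=\dots=\Omega_c$.

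For $b\le c<a$ take $q_{ab}=e_b$. Then (\ref{eq:Z}) says that column $b$ of $\Omega_a-\Omega_1$ is zero. As this holds for all $b\le c$, the claim follows.

\smallskip

\emph{Step 3: the rotation is zero.} Let $\Omega=(\omega_{ij})$ be the common matrix, acting on every block. Put $X=\delta L-(\Omega L-L\Omega)$, a symmetric matrix. From $\delta\tilde f=\Omega\tilde f$ and $\delta(L\tilde f)=\Omega L\tilde f$ we get $X\tilde f=0$. Next, $\delta(L^2\tilde f)=\Omega L^2\tilde f+XL\tilde f$. Since $\delta N_2=0$ and $\delta K_{012}=0$, the spanning condition gives $XL\tilde f=0$.

Put $Q_{ij}=Q_i-Q_j$ and $\varepsilon_{ij}=e_i-e_j$. For $a\ne b$, the block $X_{ab}$ has off-diagonal entries $\omega_{ij}Q_{ij}(a,b)$, and its rows sum to zero. Therefore
$$X=Y-\sum_{i<j}\omega_{ij}\,\varepsilon_{ij}\varepsilon_{ij}^T\otimes Q_{ij},$$
where $Y$ is block diagonal, with symmetric blocks $Y_a$ satisfying $Y_a\one=0$. The inner product of $q_a(f)$ with the $a$th block of $XL\tilde g=0$ gives
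\begin{equation}\label{eq:Y}
q_a(f)\cdot Y_aq_a(g)=\sum_{i<j}\omega_{ij}\,(Q_{ij}f)(a)\,(Q_{ij}^2g)(a).
\end{equation}
In particular, the right side is symmetric in $f$ and $g$. This is a linear condition on $\Omega$.

At (\ref{eq:star}) we have $Q_{ij}=-\kappa(\bar1_i\bar1_i^T-\bar1_j\bar1_j^T)$, where $\bar1_i=1_i-1/\kappa\in\mathbb R^\kappa$. For $f,g\in V_0$, direct computation gives
$$(Q_{ij}f)(a)\,(Q_{ij}^2g)(a)-(Q_{ij}g)(a)\,(Q_{ij}^2f)(a)=\kappa\,\big(\kappa1_i(a)+\kappa1_j(a)-2\big)\big(f(i)g(j)-f(j)g(i)\big).$$
Extend $\Omega$ by zeros to size $\kappa\times\kappa$. For distinct $i,j,k$, take $f=1_i-1_k$, $g=1_j-1_k$ and $a=k$. The symmetry condition becomes
$$\kappa\,\omega_{ij}=(\kappa-2)(\omega_{ij}+\omega_{jk}+\omega_{ki}).$$
So $\omega_{ij}=\omega_{jk}=\omega_{ki}$, and this common value is zero if $\kappa\ne3$. It is also zero if $\kappa=3$ and $c=2$. Hence generically $\Omega=0$, unless $c=\kappa=3$.

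For $c=\kappa=3$ we add equation (\ref{eq:e}). By Step 1, and because $X$ kills $\tilde f$ and $L\tilde f$, it reads
\begin{equation}\label{eq:five}
(L^2\tilde f)\cdot X(L^2\tilde f)+120\,\phi_5N_1(f,f)=0 .
\end{equation}
The symmetrization of (\ref{eq:Y}) expresses $Y$, and hence $X$, linearly in $\Omega$, without involving $S$. So (\ref{eq:five}) and the symmetry condition form a linear system in $(\Omega,\phi_5)$.

At (\ref{eq:star}) with $w=0$, the symmetry condition gives $\omega_{12}=\omega_{23}=\omega_{31}=\omega$. Here $Q_{ij}^2=3I$ on $V_0$ and $Q_{12}+Q_{23}+Q_{31}=0$, so $Y=0$. For $S=-\varepsilon_{13}\varepsilon_{13}^T$, the part of $L^2\tilde f$ that is linear in $S$ is $-\varepsilon_{13}\otimes Q_{13}f$. The part of (\ref{eq:five}) that is quadratic in $S$ is then
$$-\omega\,(Q_{13}f)^T(Q_{12}+Q_{23}+4Q_{31})(Q_{13}f)=9\omega\,f^TQ_{13}f .$$
On $V_0$ the form $Q_{13}$ is indefinite, while $N_1$ is definite. So for a large multiple of $S$ the system has only the zero solution. Thus generically $\Omega=0$ in this case as well.

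Finally, $\Omega=0$ gives $Y=0$ by (\ref{eq:Y}) and the spanning condition. So $\delta L=X=0$ and all $\delta o_a=0$, that is, $\xi=0$.
\end{IEEEproof}

\smallskip

Lemmas \ref{lem:short} and \ref{lem:rigid} and Proposition \ref{prop:J} prove Theorem \ref{thm:four} for $\Cov$ and $\eCov$ with $c\ge2$. For $c=1$ the three models coincide, and the next section applies.

\section{A rank computation for $\sCov$}\label{sec:scov}

Put $m=\kappa-1$. Generically $Q$ has distinct eigenvalues $0=\lambda_0>\lambda_1>\dots>\lambda_m$, with $\pi$-orthonormal eigenvectors $v_0=1,v_1,\dots,v_m$. We begin with a reduction that follows \cite{AAR}, using the tensor structure of $R$ noted in \cite{GJM}.

Let $\rho=\diag(r_1,\dots,r_c)$ and $f(t,x)=\exp(t(x\rho+S))\one$. Then $e^{tR}(\one\otimes v_a)=f(t,\lambda_a)\otimes v_a$. Hence
$$K(t_1,t_2,t_3)(v_{a_1},v_{a_2},v_{a_3})=\nu_{a_1a_2a_3}\,F(\lambda_{a_1},\lambda_{a_2},\lambda_{a_3}),$$
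where $\nu_{a_1a_2a_3}=\av{v_{a_1}v_{a_2}v_{a_3}}$ and
$$F(x,y,z)=\sum_i\sigma_i\,f_i(t_1,x)\,f_i(t_2,y)\,f_i(t_3,z).$$

The function $E(x,d)=\sum_i\sigma_if_i(d,x)$ is the moment generating function of the integral of the rate $r_i$ along a path of length $d$. For $d>0$ it is therefore an analytic bijection $\mathbb R\to(0,\infty)$ in $x$, with positive derivative. We have $F(x,0,0)=E(x,t_1)$ and $F(x,x,0)=E(x,t_1+t_2)$, and similarly for the other leaves. The matrix $\diag(\pi)^{-1}N(d)$ has eigenvectors $v_a$ with the distinct eigenvalues $E(\lambda_a,d)$. So the distribution determines $\pi$ and the ordered $v_a$, up to sign, and they depend on it analytically.

Generically $\nu_{a_1a_2a_3}\ne0$ for all $a_1,a_2,a_3\ge1$. To see this, note that each of these numbers is analytic on the connected manifold of pairs consisting of $\pi$ and an oriented orthonormal basis of $V_0$. None vanishes identically: take $\pi$ uniform, and use multiples of $(1,1,-2)$ and $(1,-1,0)$, or of the three non-constant rows of a $4\times4$ Hadamard matrix, padded with zeros.

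Thus the tripod distribution generically determines the array
$$\mathbf F_m=\big(F(\lambda_{a_1},\lambda_{a_2},\lambda_{a_3})\big),\qquad (a_1,a_2,a_3)\in[m]^3\cup\{(a,a,0),(a,0,a),(0,a,a):a\in[m]\}.$$
This array depends only on $\sigma$, the numbers $s_{ij}=\sigma_iS_{ij}$ ($i<j$), $r$, $\lambda$ and $t$. It is invariant under the scalings
\begin{equation}\label{eq:scale}
(\lambda,r)\mapsto(\lambda/\gamma,\gamma r),\qquad (r,S,t)\mapsto(\gamma r,\gamma S,t/\gamma).
\end{equation}
From now on we replace the two normalizations of Section \ref{sec:param} by $r_1=t_1=1$.

\smallskip

\begin{lem}\label{lem:scov}
For any $m\ge1$ and $c\le2m-1$, the differential of $\mathbf F_m$ with respect to $\sigma$, the $s_{ij}$, $r_2,\dots,r_c$, $\lambda_1,\dots,\lambda_m$, $t_2$ and $t_3$ is generically injective.
\end{lem}

\begin{IEEEproof}
The array is homogeneous in $(\sigma,s)$, so we may ignore the constraint $\sum\sigma_i=1$. We evaluate the Jacobian at $s=0$. Put $x^e_{ia}=\exp(t_er_i\lambda_a)$ for $e=1,2,3$. For the row $(a_1,a_2,a_3)$, put $X_i=\prod_ex^e_{ia_e}$, and let $X_i^{\hat e}$ be this product with the $e$th factor omitted. The columns are
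\begin{gather*}
\sigma_i:\ X_i,\qquad r_i:\ \sigma_iX_i\sum_et_e\lambda_{a_e},\qquad
\lambda_a:\ \sum_i\sigma_ir_iX_i\sum_{e:\,a_e=a}t_e,\qquad t_e:\ \lambda_{a_e}\sum_i\sigma_ir_iX_i,\\
s_{ij}:\ \sum_{e:\,a_e\ne0}\left(\frac{x^e_{ia_e}-x^e_{ja_e}}{\lambda_{a_e}(r_i-r_j)}\,\big(X_i^{\hat e}+X_j^{\hat e}\big)-t_e\,(X_i+X_j)\right).
\end{gather*}
For $a\ge1$ the exponents $t_er_i\lambda_a$ are distinct non-constant monomials. So the $x^e_{ia}$ are algebraically independent over the rational functions of the parameters, and we may treat them as free variables.

Divide the $r_i$ column by $\sigma_i$, and then specialize to $\sigma=(1,0,\dots,0)$. Removing a class other than the first now just removes columns, so we may assume $c=2m-1$. We use induction on $m$.

For $m=1$, divide each row by $X_1$. The four columns then span the constant vector and the indicators of $a_e=1$ for $e=1,2,3$. These are independent on the four rows.

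For the inductive step, adjoin an index $k=m+1$ and two classes $p,q$, and keep the old variables generic. Set $x^e_{jk}=0$ for the old classes $j\ne1$, and set $x^e_{1k}=\eta$. Divide the $\lambda_k$ column by $\eta$ and let $\eta\to0$. The old columns now vanish on all rows containing $k$, and they are independent on the old rows. It remains to show that the new columns are independent on the rows containing $k$. Set
$$x^e_{pk}=1,\qquad x^e_{qk}=y_e,\qquad x^e_{pa}=0,\qquad x^e_{qa}=\epsilon\qquad(1\le a\le m),$$
with $y=(y_1,y_2,y_3)$ generic.

The columns $\sigma_p$ and $r_p$ vanish on every row containing an index in $[m]$, and they are independent on the rows $(k,k,k)$ and $(k,k,0)$. So it suffices to treat the other new columns on the rows that contain both $k$ and an index in $[m]$. On these rows, divide the columns $\sigma_q$, $r_q$ and $s_{pq}$ by $\epsilon$, and let $\epsilon\to0$.

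Consider first the rows in which $k$ occurs once, in position $e$. Let $b,b'$ be the indices in the other positions $e',e''$. On these rows the three rescaled columns vanish. For an old class $j$, the columns $s_{jp}$, $s_{jq}$ and $\lambda_k$ are non-zero multiples of
$$x^{e'}_{jb}x^{e''}_{jb'},\qquad y_e\,x^{e'}_{jb}x^{e''}_{jb'},\qquad t_e\,x^{e'}_{1b}x^{e''}_{1b'},$$
respectively. For each $e$, the $2m-1\le m^2$ generic rank-one matrices $(x^{e'}_{jb}x^{e''}_{jb'})_{b,b'}$ are independent. The vectors $(1,1,1)$, $y$ and $t$ are also independent. Hence all the columns $s_{jp}$, $s_{jq}$ and $\lambda_k$ are independent on these rows.

Finally, take the three rows with index 1 in position $e$ and $k$ elsewhere, and divide them by $y_{e'}y_{e''}$. The rescaled $\sigma_q$ column becomes $(1,1,1)$. Modulo this vector, the rescaled $r_q$ and $s_{pq}$ columns become
$$(\lambda_1-\lambda_k)\,t_e\qquad\text{and}\qquad \frac1{r_q-r_p}\left(\frac{y_e}{\lambda_1y_1y_2y_3}+\frac1{\lambda_ky_e}\right).$$
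The last expression is not constant in $e$ and does not involve $t$. So these three columns are generically independent, and the induction is complete.
\end{IEEEproof}

\smallskip

Thus $\sCov(c,\kappa)$ is locally identifiable on three taxa for $c\le2\kappa-3$. By Theorem \ref{thm:local}, this completes the proof of Theorem \ref{thm:four}.

\section{Identifying the scaled model from three taxa}\label{sec:three}

We need a standard consequence of Theorem \ref{thm:ax}. If $y_1,\dots,y_k$ are algebraic functions of $x$, no two of which differ by a constant, then the $e^{y_j}$ are linearly independent over the algebraic functions. Indeed, take a basis of the additive group generated by the $y_j$ modulo constants. Its exponentials are algebraically independent over $\mathbb C(x)$, and the $e^{y_j}$ are non-zero constant multiples of distinct Laurent monomials in them.

\smallskip

\begin{IEEEproof}[Proof of Theorem \ref{thm:three}]
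Here $m\ge3$ and $c\le2(m-1)-1$. The model is locally identifiable on three taxa. Suppose it is not generically identifiable, and apply Lemma \ref{lem:second} with the following generic conditions:
\begin{enumerate}
\item the $\lambda_a$ are distinct, and $\nu_{a_1a_2a_3}\ne0$ for $a_1,a_2,a_3\ge1$;
\item the differential in Lemma \ref{lem:scov} is injective for every choice of $m-1$ of the eigenvalues $\lambda_1,\dots,\lambda_m$;
\item the $3c$ numbers $t_er_i$ are linearly independent over $\mathbb Q$.
\end{enumerate}
The map $\Psi$ then preserves $\pi$, the $v_a$ up to sign, and the array $\mathbf F_m$.

Vary one eigenvalue $\lambda_a$ alone. The entries of $\mathbf F_m$ that do not involve the index $a$ are unchanged. By condition 2), which is open, all primed parameters other than $\lambda'_a$ stay constant. So $\sigma',S',r',t'$ are constant as $\lambda$ ranges over an open set.

The entries $(a,a,0)$ give $\lambda'_a=h(\lambda_a)$, where $h$ is defined by $E(x,t_1+t_2)=E'(h(x),t_1'+t_2')$. This $h$ is an increasing analytic bijection of $\mathbb R$ with $h(0)=0$. The entry $(1,2,3)$ and analytic continuation now give
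$$F(x,y,z)=F'(h(x),h(y),h(z))\qquad\text{on }\mathbb R^3 .$$

For large $x$, the matrix $x\rho+S$ has simple eigenvalues $b_i(x)=r_ix+O(1)$. We have $f(t,x)=\sum_ie^{tb_i(x)}w_i(x)$, where the $b_i$ and the eigenvectors $w_i$ are algebraic in $x$. First-order perturbation theory gives
$$w_i(x)=\big(1+O(x^{-1})\big)\,e_i+\sum_{j\ne i}\frac{S_{ji}}{(r_i-r_j)x}\,e_j+O(x^{-2}).$$
Put $p_i=\sigma\cdot w_i$, so that $p_i(x)\to\sigma_i$ as $x\to\infty$. Setting two arguments of $F$ to zero, we obtain
\begin{equation}\label{eq:match}
\sum_ip_i(x)\,e^{t_eb_i(x)}=\sum_ip_i'(h(x))\,e^{t_e'b_i'(h(x))},\qquad e=1,2,3 .
\end{equation}

We claim that $h$ is algebraic. Suppose not. A rational linear relation modulo constants among the $6c$ exponents in (\ref{eq:match}) would equate an algebraic function of $x$ with an algebraic function of $h$, so both would be constant. By condition 3) and the growth of the $b_i$ and $b_i'$, the relation would be trivial. Theorem \ref{thm:ax} then shows that $x$, $h$ and the $6c$ exponentials generate a field of transcendence degree at least $6c+1$. But the three relations (\ref{eq:match}) bound this degree by $6c-1$. This proves the claim.

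Consequently, for each $e$ the terms on the two sides of (\ref{eq:match}) agree in pairs, with exponents that differ by constants. Summing the exponents shows that $t_1\tr(x\rho+S)-t_1'\tr(h(x)\rho'+S')$ is constant. Hence $h$ is linear.

Apply the first scaling in (\ref{eq:scale}) to $\theta'$ so that $h(x)=x$, and thus $\lambda'=\lambda$. The largest growth rates in (\ref{eq:match}) give $t_e\max r_i=t_e'\max r_i'$, so the second scaling makes $t'=t$. The other growth rates give $r'=r$ after a permutation of the classes. Now $p_ie^{t_eb_i}=p_i'e^{t_eb_i'}$ for every $e$. As $t_1\ne t_2$, we get $b_i=b_i'$ and $p_i=p_i'$, and hence $\sigma=\sigma'$.

It remains to compare $S$ and $S'$. For $i\ne j$, the coefficient of $\exp(t_1b_i(x)+t_2b_j(2x))$ in $F(x,2x,0)$ is
$$w_i(x)^T\diag(\sigma)\,w_j(2x)=\frac{\sigma_iS_{ij}}{2(r_i-r_j)x}+O(x^{-2}).$$
The $c^2$ exponents in $F(x,2x,0)$ have distinct growth rates, by condition 3). So the coefficients in $F$ and $F'$ agree, and $S=S'$. Thus $\theta$ and $\theta'$ are equivalent, which is a contradiction.
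\end{IEEEproof}

\end{document}
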